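\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newcommand{\DF}{R_{\mathrm{DF}}}
\newcommand{\CS}{R_{\mathrm{CS}}}
\newcommand{\EX}{R_{\mathrm{ex}}}

\begin{document}

\title{Exact Capacity Results for the Gaussian Interference Channel with a Half-Duplex Out-of-Band Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-user Gaussian interference channel (IC) is assisted by a half-duplex relay that works in a separate band, with a multiple access phase and a broadcast phase. Sahin, Simeone and Erkip found the sum-capacity of this system in part of the mixed interference regime, under conditions on the relay links, and showed that interference forwarding is optimal when two relay gains tend to infinity. Here the sum-capacity is found for every mixed IC in which the strongly interfered destination is the one with the better link from the relay, with no other condition on the relay links. The asymptotic result is replaced by a finite threshold, which is shown to be necessary as well as sufficient apart from two boundary values of the cross gains. The whole capacity region is then determined, for arbitrary relay links, when interference is strong at both destinations and is not very strong at one or both. Exact sum-capacities are also obtained in explicit parts of the opposite mixed regime and of the noisy interference regime.
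\end{abstract}

\section{Introduction}

Suppose that two links share a band and that their terminals have a second radio, through which they can reach a common relay. The relay is half-duplex: it first listens to both sources and then broadcasts to both destinations. The system is the parallel combination of an interference channel (IC) and an out-of-band relay channel (OBRC), and is known as the IC-OBR \cite{SSE10}. The relay may carry fresh information to the intended destination (\emph{signal relaying}), or it may help a destination to decode the undesired codeword (\emph{interference forwarding} \cite{MDG}). In the first case coding over the two bands can be \emph{separable}, while in the second it is not.

Let $a_{ij}$ be the cross gain from source $i$ to destination $j$, and let $b_i$ and $c_i$ be the gains into and out of the relay. The main result of Sahin, Simeone and Erkip \cite[Prop.~2]{SSE10} is the sum-capacity for $a_{12}\le1$, $c_1\ge c_2$ and $a_{21}^2\ge(1+P_1)/(1+a_{12}^2P_1)$, provided that the source-to-relay links are good enough. For smaller $a_{21}$, they obtain the sum-capacity in the limit $b_2,c_1\to\infty$ \cite[Prop.~3]{SSE10}.

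Two bodies of work bear on this problem. One concerns the IC-OBR itself. The journal paper \cite{SSE11} gives capacity results for certain parameter ranges of the present model, and for a simpler model with four orthogonal relay links. For the latter, it shows that a large enough finite \emph{excess rate} on the relay links makes interference forwarding optimal. Tian and Yener \cite{TY} treat the symmetric case of the present model. They find the sum-capacity of its linear deterministic version, and the capacity region of that version under strong interference. For the Gaussian channel they approximate the symmetric capacity, to within $1.15$ bits when the two phases have equal length.

The other concerns the Gaussian IC without a relay. Its capacity region is known under strong interference \cite{HK,Sato}, and its sum-capacity under mixed \cite{MK} and noisy \cite{MK,SKC,AV} interference. Polyanskiy and Wu \cite{PW} located the corner points of the region by means of a transportation inequality. These converses do not apply directly to the IC-OBR, because the two inputs are dependent once the relay signal is given.

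In this paper we obtain the following exact results, with the users labeled so that $c_1\ge c_2$.
\begin{itemize}
\item For $a_{12}\le1\le a_{21}$ we find the sum-capacity for all relay gains, powers and bandwidths. For $a_{12}<1$ and every $a_{21}>0$ we give a necessary and sufficient condition for the sum-capacity formula of \cite{SSE10}, extended to arbitrary relay links, to hold. Both capacity results of \cite{SSE10} are special cases (Proposition 3).
\item For $a_{12},a_{21}\ge1$, with $a_{12}^2\le1+P_2$ or $a_{21}^2\le1+P_1$, we find the capacity region for all relay gains, powers and bandwidths (Proposition 4).
\item We find the sum-capacity in explicit parts of the regime $a_{21}<1\le a_{12}$ (Proposition 5), and under a strengthened noisy interference condition when the OBRC has no excess rate (Proposition 6).
\end{itemize}

\section{System Model}

We use the model of \cite{SSE10}. Throughout, $\{i,j\}=\{1,2\}$. Source $S_i$ has a uniform message $W_i$ of rate $R_i$ for destination $D_i$, and the messages are independent. The channels are
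\begin{align*}
Y_{i,t}&=X_{i,t}+a_{ji}X_{j,t}+Z_{i,t}, & t&=1,\dots,n,\\
Y_{R,t}&=b_1X_{1R,t}+b_2X_{2R,t}+Z_{R,t}, & t&=1,\dots,\eta_{MAC}n,\\
Y_{Ri,t}&=c_iX_{R,t}+Z_{Ri,t}, & t&=1,\dots,\eta_{BC}n,
\end{align*}
with independent unit-variance Gaussian noises. The last two lines are the multiple access channel (MAC) and the broadcast channel (BC) that form the OBRC. Both codewords of $S_i$ are functions of $W_i$, the relay codeword is a function of the whole sequence received by the relay, and $D_i$ decodes from its two received sequences. The inputs $X_i$, $X_{iR}$ and $X_R$ have average power at most $P_i$, $P_{iR}$ and $P_R$ per transmitted symbol.\footnote{This is the normalization that corresponds to the rate expressions of \cite{SSE10}. If the OBRC energies are instead divided by $n$, replace $P_{iR}$ by $P_{iR}/\eta_{MAC}$ and $P_R$ by $P_R/\eta_{BC}$ everywhere.} Powers and bandwidths are positive and gains are nonnegative. We label the users so that $c_1\ge c_2$, and assume $c_1>0$. The capacity region is the closure of the set of achievable pairs, and $\Cs$ is the sum-capacity. The bandwidths are fixed except in Sec.~\ref{sec:bw}.

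Logarithms are natural, $\Cf(x)=\frac12\log(1+x)$ and $[x]^+=\max\{x,0\}$. For the IC we write
\[
C_i=\Cf(P_i),\quad G_i=\Cf\Big(\frac{P_i}{1+a_{ji}^2P_j}\Big),\quad \Sigma_i=\Cf(P_i+a_{ji}^2P_j),\quad K_i=\max\{\Sigma_i,\,G_i+C_j\}.
\]
Thus $K_i=\Sigma_i$ if $a_{ji}\ge1$, and $K_i=G_i+C_j$ if $a_{ji}\le1$. We also set $\kappa_i=a_{ij}^2(1+P_i)/(1+a_{ij}^2P_i)$, which is less than one when $a_{ij}<1$.

For the OBRC we write
\[
M_i=\eta_{MAC}\Cf(b_i^2P_{iR}),\qquad M=\eta_{MAC}\Cf(b_1^2P_{1R}+b_2^2P_{2R}),\qquad B=\eta_{BC}\Cf(c_1^2P_R).
\]
The boundary of the BC capacity region is the curve $(p,\beta(p))$, $0\le p\le B$, given by
\begin{equation}\label{eq:beta}
p=\eta_{BC}\Cf(c_1^2\xi P_R),\qquad \beta(p)=\eta_{BC}\Cf\Big(\frac{c_2^2(1-\xi)P_R}{1+c_2^2\xi P_R}\Big),\qquad 0\le\xi\le1 .
\end{equation}
The function $\beta$ is continuous and nonincreasing. Since $c_1\ge c_2$, the sum $p+\beta(p)$ is nondecreasing and at most $B$. Finally, let
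\[
p^*=\min\{M_1,B\},\quad \DF=\min\{M,\,p^*+\beta(p^*)\},\quad \CS=\min\{M,B\},\quad \EX=\CS-\DF\ge0 .
\]
From $M_1\le M\le M_1+M_2$ and $p^*+\beta(p^*)\le B$ we get
\begin{equation}\label{eq:facts}
0\le\CS-p^*\le M_2,\qquad \DF-p^*=\min\{\CS-p^*,\,\beta(p^*)\}.
\end{equation}
The pair $(p^*,\DF-p^*)$ therefore lies in both the MAC and the BC regions, so decode-and-forward achieves the sum-rate $\DF$ on the OBRC alone. The quantity $\CS$ is the cut-set bound on the flow from the two sources through the relay to $D_1$. Borrowing the term from \cite{SSE11}, we call $\EX$ the \emph{excess rate}. It is zero exactly when $M_1\ge B$, or $c_1=c_2$, or $M\le p^*+\beta(p^*)$.

\section{Achievable Strategy}\label{sec:ach}

One strategy gives all our results. On the IC, source $S_i$ superposes a common message and a private message of power $Q_i$, as in \cite{HK}. To the relay it sends a random hash, of rate $t_i$, of its common message. Source $S_1$ also sends the relay a fresh message of rate $p$. The relay puts the \emph{pair} of hashes in the cloud center of a BC superposition code and the fresh message in the satellite.

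In \cite{SSE10}, forwarded interference travels in the satellite, where it takes power away from $D_2$. Here it travels in the cloud center, whose rate may exceed what either destination could decode from the BC alone. Each destination decodes the cloud center jointly with its IC output, in the manner of Tuncel's scheme for broadcasting with side information \cite{Tuncel}. The same relay codeword is then worth $\beta(p)$ to $D_2$ and $B-p$ to $D_1$.

\textbf{Lemma 1:} Let $0\le p\le B$, $0\le Q_i\le P_i$ and $t_i\ge0$, with $p+t_1\le M_1$, $t_2\le M_2$ and $p+t_1+t_2\le M$. Put $a_{11}=a_{22}=1$, $\beta_1=B-p$ and $\beta_2=\beta(p)$. Suppose that $R_{1c},R_{2c}\ge0$ satisfy
\begin{equation}\label{eq:ach}
\sum_{l\in\mathcal S}R_{lc}\le\Cf\bigg(\frac{\sum_{l\in\mathcal S}a_{lk}^2(P_l-Q_l)}{1+a_{1k}^2Q_1+a_{2k}^2Q_2}\bigg)+\min\Big\{\sum_{l\in\mathcal S}t_l,\ \beta_k\Big\}
\end{equation}
for $k=1,2$ and all nonempty $\mathcal S\subseteq\{1,2\}$. Then the capacity region contains the pair
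\[
R_1=R_{1c}+\Cf\Big(\frac{Q_1}{1+a_{21}^2Q_2}\Big)+p,\qquad R_2=R_{2c}+\Cf\Big(\frac{Q_2}{1+a_{12}^2Q_1}\Big).
\]

\emph{Proof:} Appendix A.

\section{Outer Bounds}

The first bound is explicit and holds for all cross gains.

\textbf{Proposition 1 (General Outer Bound):} For every pair in the capacity region there is $p\in[0,p^*]$ such that
\begin{subequations}\label{eq:out}
\begin{align}
R_1&\le C_1+p^*,\label{eq:oa}\\
R_2&\le C_2+\min\{M_2,\beta(p)\},\label{eq:ob}\\
R_1+R_2&\le K_1+\CS,\label{eq:oc}\\
R_1+R_2&\le K_2+\min\{M,\,p+\beta(p)\}.\label{eq:od}
\end{align}
\end{subequations}
In particular,
\begin{equation}\label{eq:sum}
\Cs\le\min\{K_1+\CS,\ K_2+\DF\}.
\end{equation}

\emph{Proof:} Appendix B.

As in \cite[Prop.~1]{SSE10}, the BC is handled by Bergmans' argument \cite{Bergmans}. The difference is that the contributions of the relay to both rates are conditioned on the same IC output. This removes the assumption $a_{12}\le1$ and charges the MAC sum-capacity $M$ only once. For the symmetric deterministic model, counterparts of (\ref{eq:sum}) appear in \cite{TY}.

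With the IC outputs deleted, the same proof shows that $\DF$ is the sum-capacity of the OBRC alone. Hence the best sum-rate of \emph{separable} coding, meaning independent codes and decoders in the two bands, is the sum-capacity of the IC plus $\DF$.

The second bound concerns weak interference. It says that at sum-rates close to $K_2+\DF$, destination $D_1$ is constrained almost as if it had to decode both messages, however small $a_{21}>0$ is.

\textbf{Proposition 2 (Outer Bound for Weak Interference):} Let $a_{12}<1$ and $0<a_{21}<1$. For a pair in the capacity region put $\delta=(K_2+\DF-R_1-R_2)/(1-\kappa_1)\ge0$. Then
\begin{equation}\label{eq:weak}
R_1+R_2\le\Sigma_1+\CS+\frac{(1-a_{21}^2)(1+P_1)}{a_{21}^2P_1}\big(\sqrt{2\delta}+2\delta\big).
\end{equation}

\emph{Proof:} Appendix C.

\section{Capacity Results}

\subsection{Weak Interference at $D_2$}

We begin with the setting of \cite{SSE10}, in which $a_{12}\le1$ and so $K_2=C_1+G_2$.

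\textbf{Proposition 3:} Let $a_{12}\le1$ and $c_1\ge c_2$, with all other OBRC parameters arbitrary.

(i) If $a_{21}\ge1$, then
\begin{equation}\label{eq:main}
\Cs=\min\Big\{\Cf(P_1)+\Cf\Big(\frac{P_2}{1+a_{12}^2P_1}\Big)+\DF,\ \ \Cf(P_1+a_{21}^2P_2)+\CS\Big\}.
\end{equation}

(ii) For any $a_{21}$, we have $\Cs=C_1+G_2+\DF$ if
\begin{equation}\label{eq:thr}
\EX\ge\Cf\Big(\frac{P_2}{1+a_{12}^2P_1}\Big)-\Cf\Big(\frac{a_{21}^2P_2}{1+P_1}\Big).
\end{equation}

(iii) If $a_{12}<1$, $a_{21}>0$ and (\ref{eq:thr}) fails, then $\Cs<C_1+G_2+\DF$.

\emph{Proof:} In Lemma 1 take $Q_1=P_1$, $Q_2=0$, $p=p^*$, $t_1=R_{1c}=0$ and $t_2=\CS-p^*$. By (\ref{eq:facts}) this choice is admissible, and (\ref{eq:ach}) reduces to
\[
R_2\le\Cf\Big(\frac{a_{21}^2P_2}{1+P_1}\Big)+\CS-p^*,\qquad R_2\le G_2+\DF-p^* .
\]
Since $R_1=C_1+p^*$, the right side of (\ref{eq:main}) is achievable for every $a_{21}$. For $a_{21}\ge1$ it equals the bound (\ref{eq:sum}), which proves (i). Condition (\ref{eq:thr}) is the same as $K_2+\DF\le\Sigma_1+\CS$, so (ii) also follows from (\ref{eq:sum}). For $a_{21}\ge1$, (iii) follows from (i). For $0<a_{21}<1$, a pair with sum $K_2+\DF$ has $\delta=0$, and then (\ref{eq:weak}) implies (\ref{eq:thr}). $\Box$

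The two exclusions in (iii) are needed. If $a_{21}=0$, or if $a_{12}=1>a_{21}$, the IC alone has sum-capacity $K_2$, and separable coding attains $K_2+\DF$ whatever the excess rate.

Proposition 2 of \cite{SSE10} is the case in which the right side of (\ref{eq:thr}) is nonpositive and $M\ge p^*+\beta(p^*)$. The sum-capacity in Proposition 3 of \cite{SSE10} is the limit $b_2,c_1\to\infty$, in which $\EX\to\infty$ and $\DF\to M_1+\beta(0)$.

Part (i) also settles the question of separability for $a_{12}\le1\le a_{21}$. The IC has sum-capacity $\min\{K_2,\Sigma_1\}$ \cite{MK}, so the best separable scheme loses exactly
\[
\min\big\{\EX,\ [K_2-\Sigma_1]^+\big\}.
\]
It is optimal if and only if $\EX=0$ or $a_{21}^2\ge(1+P_1)/(1+a_{12}^2P_1)$.

As an example, take the parameters of \cite[Fig.~4]{SSE10}: $a_{12}=0.5$, $b_1=c_2=1$, $b_2=10$, $\eta_{MAC}=\eta_{BC}=1$, and all powers equal to $10$. For $c_1\ge1$, condition (\ref{eq:thr}) reads
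\[
\frac{\min\{1+10c_1^2,\,1011\}\,(1+10/c_1^2)}{121}\ge\frac{27/7}{1+10a_{21}^2/11}.
\]
So the sum-capacity equals $C_1+G_2+\DF$ precisely when $c_1$ is at or above a threshold, which is about $4.09$ for $a_{21}=0.9$ and about $6.01$ for $a_{21}=0.1$.

\subsection{Strong Interference at Both Destinations}

\textbf{Proposition 4:} Let $a_{12},a_{21}\ge1$. Every nonnegative pair that satisfies (\ref{eq:out}) for some $p\in[0,p^*]$, and also
\begin{equation}\label{eq:line}
R_1+R_2\le C_1+C_2+M,
\end{equation}
is in the capacity region. Consequently, if $a_{21}^2\le1+P_1$ or $a_{12}^2\le1+P_2$, then for all OBRC parameters the capacity region is the union over $p\in[0,p^*]$ of the sets of nonnegative pairs with
\begin{align*}
R_1&\le\Cf(P_1)+\min\{M_1,B\},\\
R_2&\le\Cf(P_2)+\min\{M_2,\beta(p)\},\\
R_1+R_2&\le\Cf(P_1+a_{21}^2P_2)+\min\{M,B\},\\
R_1+R_2&\le\Cf(a_{12}^2P_1+P_2)+\min\{M,\,p+\beta(p)\}.
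\end{align*}
The same description holds for all $a_{12},a_{21}\ge1$ if $p^*+\min\{M_2,\beta(0)\}\le M$.

\emph{Proof:} The first statement is proved in Appendix D. If $a_{ji}^2\le1+P_i$, then $K_i=\Sigma_i\le C_1+C_2$, so (\ref{eq:line}) follows from (\ref{eq:oc}) or (\ref{eq:od}). Under the last condition it follows by adding (\ref{eq:oa}) and (\ref{eq:ob}). The converse is Proposition 1. $\Box$

In these cases nothing is gained by structured codes or by compression at the relay, even if the MAC is the bottleneck.

\subsection{Weak Interference at $D_1$ and Strong Interference at $D_2$}

We turn to the mixed regime in which the strongly interfered destination has the worse link from the relay.

\textbf{Proposition 5:} Let $a_{21}<1\le a_{12}$ and $c_1\ge c_2$, so that $K_1=G_1+C_2$ and $K_2=\Sigma_2$.

(i) If $K_2\le K_1$, that is, $a_{12}^2\le(1+P_2)/(1+a_{21}^2P_2)$, then $\Cs=K_2+\DF$ and separable coding is optimal.

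(ii) If $K_2>K_1$, let $p_0=[p^*-(K_2-K_1)]^+$. Then $\Cs=K_1+\CS$ if and only if $\CS\le p^*+\beta(p_0)$.

\emph{Proof:} Appendix E.

The condition in (ii) always holds when $\EX=0$. Together with Proposition 3, this shows that for \emph{every} mixed IC, an OBRC without excess rate adds exactly $\DF$ to the sum-capacity.

\subsection{Noisy Interference}

\textbf{Proposition 6:} Suppose that there are $\rho_1,\rho_2\in(0,1)$ such that
\begin{equation}\label{eq:noisy}
\lambda_1+\lambda_2\le1,\qquad\text{where}\quad \lambda_i=\frac{a_{ij}^2\big[P_i+(1+a_{ji}^2P_j)^2/\rho_i^2\big]}{a_{ij}^2P_i+1-\rho_j^2}.
\end{equation}
Then
\begin{equation}\label{eq:noisysum}
G_1+G_2+\DF\le\Cs\le G_1+G_2+\CS .
\end{equation}
If $\EX=0$, the bounds coincide, and separable coding with interference treated as noise is optimal. If $\EX>0$ and $a_{21}>0$, separable coding is strictly suboptimal.

\emph{Proof:} Appendix F.

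For a symmetric IC with cross gain $a>0$ and power $P$, the choice $\rho_i^2=\sqrt2\,a(1+a^2P)$ shows that (\ref{eq:noisy}) holds when
\begin{equation}\label{eq:sym}
a^2P+2\sqrt2\,a(1+a^2P)\le1 .
\end{equation}
The condition known without a relay is $2a(1+a^2P)\le1$ \cite{MK,SKC,AV}, which allows large $a^2P$ when $a$ is small. With a relay, however, the upper bound in (\ref{eq:noisysum}) fails for some OBRC whenever $a^2P\ge1$.

To see this, fix $Q<P$ and take an OBRC with $c_1=c_2$, $B=\Cf((1+a^2)P)-\Cf((1+a^2)Q)$ and $M_i\ge2B$. Then $\DF=\CS=B$. Lemma 1 applies with $p=0$, $Q_i=Q$ and $t_i=R_{ic}=B$, and gives $R_i=G_i+\Cf(a^2P)-\Cf(a^2Q)$. As $Q\uparrow P$,
\[
\frac{R_1+R_2-G_1-G_2}{B}\to\frac{2\,\big(P+1/(1+a^2)\big)}{P+1/a^2}>1 .
\]
The range of $a^2P$ allowed by (\ref{eq:sym}) is therefore asymptotically the best possible as $a\to0$.

\section{Variable Bandwidth Allocation}\label{sec:bw}

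Suppose now that any allocation with $\eta_{MAC}+\eta_{BC}=\eta$ may be selected before transmission. The hypotheses of Propositions 3(i) and 5(i), and the conditions on the cross gains in Proposition 4, do not involve the allocation. In these cases the sum-capacity is the supremum of the stated expression over allocations, and the region of Proposition 4 is replaced by the closure of its union over allocations.

For instance, if $a_{12}\le1$, $c_1\ge c_2$ and $a_{21}^2\ge(1+P_1)/(1+a_{12}^2P_1)$, the sum-capacity is
\[
C_1+G_2+\sup_{\eta_{MAC}+\eta_{BC}=\eta}\min\{M,\,p^*+\beta(p^*)\}.
\]
This solves the example of \cite[Fig.~5]{SSE10} for every $b_1$. The bounds given there were observed numerically to meet for $b_1\ge2$.

\section{Concluding Remarks}

Forwarding hashes in a common relay codeword, with joint decoding across the two bands, achieves all the capacity results above. In two regimes it does so with no condition on the strength of the relay links: mixed interference with $a_{12}\le1\le a_{21}$ and $c_1\ge c_2$, for the sum-capacity, and strong interference that is not very strong on both sides, for the whole region.

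Three cases are left open. The first is the weak IC outside the conditions of Propositions 3(ii) and 6, or under the latter with $\EX>0$. The second is the setting of Proposition 5(ii) when its condition fails. The third is the part of the region beyond the line (\ref{eq:line}) when both cross links are very strong, where the OBRC acts as a two-way relay channel.

\section*{Appendix}

From here on, symbols without a time index denote whole sequences, and $V_i=Y_{Ri}$.

\section*{A. Proof of Lemma 1}

Multiply the rates $R_{lc}$ by $1-2\epsilon$, and the hash rates and all other message rates by $1-\epsilon$. Discard messages of rate zero. All the constraints needed below are then strict, which leaves room for the usual back-off in power.

Source $S_l$ uses independent Gaussian codebooks of powers $P_l-Q_l$ and $Q_l$ on the IC. Each value $w_l$ of its common message is given an independent uniform hash $\ell_l(w_l)$. The hashes and the fresh message $w_R$ of $S_1$ are sent with a random MAC code, and the relay decodes them because $(p+t_1,t_2)$ lies in the MAC region. It suffices to analyze the system in which the relay has the correct values. With $\xi$ as in (\ref{eq:beta}), the relay sends $u(\ell_1,\ell_2)+u'(w_R)$, using independent Gaussian codebooks of powers $(1-\xi)P_R$ and $\xi P_R$. The mutual information between $u$ and $V_k$ is $\beta_k$ per use of the IC.

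Destination $D_k$ looks for the unique pair $(w_1,w_2)$ that passes two tests: its common codewords are jointly typical with $Y_k$, and $u(\ell_1(w_1),\ell_2(w_2))$ is jointly typical with $V_k$. The true pair passes with probability tending to one.

Consider a pair that is wrong exactly in the positions $\mathcal S$, and let $I_{\mathcal S}$ be the first term on the right of (\ref{eq:ach}). Up to arbitrarily small terms in the exponents, this pair passes the first test with probability at most $e^{-nI_{\mathcal S}}$. To pass the second, either its hashes must equal the true ones, or an independent codeword $u$ must be typical with $V_k$. This has probability at most
\[
e^{-n(1-\epsilon)\sum_{l\in\mathcal S}t_l}+e^{-n\beta_k}.
\]
Given the messages, the two tests involve independent randomness, so the probabilities multiply. By (\ref{eq:ach}) the union bound tends to zero.

Destination $D_k$ then subtracts both common codewords and decodes its private message, treating the other private codeword as noise. Destination $D_1$ also subtracts $u$ and decodes $w_R$. Letting $\epsilon\to0$ ends the proof. $\Box$

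\section*{B. Proof of Proposition 1}

Take a sequence of codes with vanishing error probability and rates tending to $(R_1,R_2)$. Only the marginal channel to each destination matters. We may thus assume that $V_2$ equals $(c_2/c_1)V_1$ plus independent Gaussian noise of variance $1-c_2^2/c_1^2$. Then
\[
(Y_1,Y_2)\to(W_1,W_2)\to Y_R\to X_R\to V_1\to V_2
\]
is a Markov chain. Data processing and the maximum entropy theorem give
\begin{equation}\label{eq:cuts}
I(W_1;V_1|W_2)\le np^*,\qquad I(W_2;V_1|W_1)\le nM_2,\qquad I(W_1,W_2;V_1)\le n\CS .
\end{equation}

Let $Z$ be an independent standard Gaussian vector, and let $U$ be any subset of $(W_1,W_2,V_1)$. Define
\[
F_i(s|U)=\tfrac1nI(X_i;\sqrt sX_i+Z\,|\,U),\qquad d_i(s|U)=\Cf(sP_i)-F_i(s|U)\ge0 .
\]
The function $F_i$ is nondecreasing in $s$. We use the conditional entropy power inequality (EPI) in the following form, in the spirit of \cite{Costa}.

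\textbf{Lemma 2:} For $0\le s\le s'$ and $s'>0$,
\[
d_i(s|U)\le\kappa\,d_i(s'|U),\qquad \kappa=\frac{s(1+s'P_i)}{s'(1+sP_i)}\le1 .
\]

\emph{Proof:} Let $\theta=s/s'$. Given $(X_i,U)$, the vector $\sqrt sX_i+Z$ has the law of $\sqrt\theta(\sqrt{s'}X_i+Z)+\sqrt{1-\theta}Z'$, where $Z'$ is an independent copy of $Z$. The EPI gives
\[
(1+sP_i)e^{-2d_i(s|U)}\ge\theta(1+s'P_i)e^{-2d_i(s'|U)}+1-\theta .
\]
Dividing by $1+sP_i$ and using convexity, $e^{-2d_i(s|U)}\ge\kappa e^{-2d_i(s'|U)}+1-\kappa\ge e^{-2\kappa d_i(s'|U)}$. $\Box$

Put $\delta_i=d_i(1|W_j,V_1)$ and
\[
\Gamma_i=\tfrac1n\big[I(W_i;Y_i|W_j,V_1)-I(W_i;Y_j|W_j,V_1)\big]=F_i(1|W_j,V_1)-F_i(a_{ij}^2|W_j,V_1).
\]
By monotonicity and by Lemma 2, respectively,
\begin{equation}\label{eq:Gamma}
\Sigma_j+\Gamma_i\le K_j\ \ \text{if }a_{ij}\ge1,\qquad \Sigma_j+\Gamma_i\le K_j-(1-\kappa_i)\delta_i\ \ \text{if }a_{ij}<1 .
\end{equation}

\emph{The relay terms.} Define
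\[
p=\tfrac1nI(W_1;V_1|W_2,Y_2),\qquad q=\tfrac1nI(W_2;V_2|Y_2).
\]
By the Markov chain and (\ref{eq:cuts}),
\[
np\le I(W_1;V_1|W_2)\le np^*,\qquad n(p+q)\le I(W_1,W_2;V_1|Y_2)\le I(W_1,W_2;V_1)\le nM .
\]
Let $\xi$ correspond to $p$ in (\ref{eq:beta}), and let $n'=\eta_{BC}n$. Then
\[
h(V_1|W_2,Y_2)\ge np+h(Z_{R1})=\tfrac{n'}2\log\big(2\pi e(1+c_1^2\xi P_R)\big).
\]
The EPI now gives $h(V_2|W_2,Y_2)\ge\frac{n'}2\log(2\pi e(1+c_2^2\xi P_R))$. Since $h(V_2|Y_2)\le\frac{n'}2\log(2\pi e(1+c_2^2P_R))$, we obtain $q\le\beta(p)$.

\emph{Individual rates.} By Fano's inequality,
\[
nR_i-o(n)\le I(W_i;Y_i,V_1|W_j)\le I(W_i;V_1|W_j)+nC_i ,
\]
and also $nR_2-o(n)\le I(W_2;Y_2)+nq\le nC_2+n\beta(p)$. With (\ref{eq:cuts}), these give (\ref{eq:oa}) and (\ref{eq:ob}).

\emph{Sum-rates.} Again by Fano's inequality,
\begin{align}
n(R_1+R_2)-o(n)&\le I(W_1;Y_1,V_1)+I(W_2;Y_2,V_1|W_1)\notag\\
&=I(W_1,W_2;Y_1,V_1)+n\Gamma_2\notag\\
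&\le n(\Sigma_1+\Gamma_2+\CS),\label{eq:s1}
\end{align}
where we used (\ref{eq:cuts}) and $I(W_1,W_2;Y_1|V_1)\le h(Y_1)-h(Z_1)\le n\Sigma_1$. Similarly,
\begin{align}
n(R_1+R_2)-o(n)&\le I(W_2;Y_2,V_2)+I(W_1;Y_1,V_1|W_2)\notag\\
&=I(W_2;Y_2,V_2)+I(W_1;Y_2,V_1|W_2)+n\Gamma_1\notag\\
&=I(W_1,W_2;Y_2)+n(p+q+\Gamma_1)\notag\\
&\le n\big(\Sigma_2+\Gamma_1+\min\{M,p+\beta(p)\}\big).\label{eq:s2}
\end{align}
Insert (\ref{eq:Gamma}) and let $n\to\infty$ along a subsequence on which $p$ converges. This proves (\ref{eq:out}). Bound (\ref{eq:sum}) follows because $p+\beta(p)$ is nondecreasing. $\Box$

\section*{C. Proof of Proposition 2}

We keep the notation of Appendix B. By (\ref{eq:Gamma}) and (\ref{eq:s2}), $\limsup_n\delta_1\le\delta$. In view of (\ref{eq:s1}), it remains to bound $\Gamma_2$ in terms of $\delta_1$. The first step is the coupling method of \cite{PW}, carried out conditionally on the relay signal. The second uses estimation errors, a viewpoint applied to the IC in \cite{BPS}.

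\emph{Step 1.} Let $A=X_1+Z_1$, $\sigma^2=1+P_1$ and $\gamma=\mathcal N(0,\sigma^2I_n)$. By definition,
\begin{equation}\label{eq:hA}
h(A|W_2,V_1)=\tfrac n2\log(2\pi e\sigma^2)-n\delta_1 .
\end{equation}
As $E\|A\|^2\le n\sigma^2$, it follows that $E\,D(P_{A|W_2,V_1}\|\gamma)\le n\delta_1$. Talagrand's inequality \cite{Tal} states that any law $\mu$ on $\mathbb R^n$ can be coupled with $\gamma$ so that the mean squared distance is at most $2\sigma^2D(\mu\|\gamma)$. Apply it for each value of $(W_2,V_1)$. We obtain $\tilde A\sim\gamma$, independent of $(W_2,V_1)$, with
\[
E\|A-\tilde A\|^2\le2\sigma^2n\delta_1 .
\]

We have $Y_1=a_{21}X_2+A$. Let $\tilde Y=a_{21}X_2+\tilde A$, and let $f_v$ be minus the logarithm of the density of $\tilde Y$ given $V_1=v$. This density is a finite mixture of translates of $\gamma$. So $f_v(y)-\|y\|^2/(2\sigma^2)$ is minus the logarithm of a sum of exponentials of affine functions, and is concave. Hence
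\[
f_{V_1}(Y_1)\le f_{V_1}(\tilde Y)+\langle\nabla f_{V_1}(\tilde Y),A-\tilde A\rangle+\frac{\|A-\tilde A\|^2}{2\sigma^2}.
\]
Moreover $\nabla f_{V_1}(\tilde Y)=\sigma^{-2}E[\tilde A|\tilde Y,V_1]$, whose mean squared norm is at most $n/\sigma^2$. Nonnegativity of divergence and the Cauchy--Schwarz inequality give
\[
h(Y_1|V_1)\le Ef_{V_1}(Y_1)\le h(\tilde Y|V_1)+n\big(\sqrt{2\delta_1}+\delta_1\big).
\]
Subtracting (\ref{eq:hA}), we get
\begin{equation}\label{eq:up}
\tfrac1nI(W_2;Y_1|V_1)\le F_2(a_{21}^2/\sigma^2|V_1)+\sqrt{2\delta_1}+2\delta_1 .
\end{equation}

\emph{Step 2.} Since $D_1$ decodes $W_1$,
\begin{equation}\label{eq:low}
I(W_2;Y_1|V_1)\ge I(W_2;Y_1,W_1|V_1)-H(W_1|Y_1,V_1)\ge nF_2(a_{21}^2|V_1)-o(n).
\end{equation}
Let $m(s|U)$ be $1/n$ times the minimum mean squared error in estimating $X_2$ from $(\sqrt sX_2+Z,U)$. It does not increase when $s$ grows or when $U$ is enlarged. The I-MMSE identity \cite{GSV} states that $F_2(s'|U)-F_2(s|U)=\frac12\int_s^{s'}m(r|U)\,dr$. So (\ref{eq:up}) and (\ref{eq:low}) yield
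\[
\frac{a_{21}^2P_1}{2(1+P_1)}\,m(a_{21}^2|V_1)\le F_2(a_{21}^2|V_1)-F_2(a_{21}^2/\sigma^2|V_1)\le\sqrt{2\delta_1}+2\delta_1+o(1).
\]
The same identity gives
\[
\Gamma_2=\frac12\int_{a_{21}^2}^1m(r|W_1,V_1)\,dr\le\frac{1-a_{21}^2}{2}\,m(a_{21}^2|V_1).
\]
Substituting the last two bounds in (\ref{eq:s1}) proves (\ref{eq:weak}). $\Box$

\section*{D. Proof of Proposition 4}

Here $K_i=\Sigma_i$. Let $(R_1,R_2)$ satisfy (\ref{eq:line}), and (\ref{eq:out}) with parameter $p'\in[0,p^*]$. Put $r_i=[R_i-C_i]^+$. Then
\[
r_1\le\min\{M_1,B\},\qquad r_2\le\min\{M_2,\beta(p')\},\qquad r_1+r_2\le M .
\]
The last inequality is (\ref{eq:line}) if both terms are positive, and follows from $M_i\le M$ otherwise. Let
\[
s_1=\min\{M_1,M-r_2\},\qquad s_2=M-s_1=\max\{M-M_1,r_2\},
\]
so that $r_i\le s_i\le M_i$. Let $\bar p=\min\{s_1,B,R_1\}$, and let $p$ be the largest number in $[0,\bar p]$ with $\beta(p)\ge r_2$. It exists because $\beta$ is continuous and $\beta(0)\ge\beta(p')\ge r_2$.

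Apply Lemma 1 with this $p$ and with $Q_1=Q_2=0$, $t_1=s_1-p$, $t_2=s_2$, $R_{1c}=R_1-p$, $R_{2c}=R_2$. The constraints (\ref{eq:ach}) at $D_1$ are
\[
R_1\le C_1+\min\{s_1,B\},\qquad R_2\le\Cf(a_{21}^2P_2)+\min\{s_2,B-p\},\qquad R_1+R_2\le\Sigma_1+\CS .
\]
The first holds since $r_1\le\min\{s_1,B\}$. The second holds since $a_{21}\ge1$, $r_2\le s_2$ and $r_2\le\beta(p)\le B-p$. The third is (\ref{eq:oc}).

The constraints at $D_2$ are
\begin{gather*}
R_2\le C_2+\min\{s_2,\beta(p)\},\qquad R_1\le\Cf(a_{12}^2P_1)+\min\{s_1,p+\beta(p)\},\\
R_1+R_2\le\Sigma_2+\min\{M,p+\beta(p)\}.
\end{gather*}
The first holds by construction. The part of the second involving $s_1$ holds since $a_{12}\ge1$, and the part of the third involving $M$ follows from (\ref{eq:od}). It therefore suffices to prove
\begin{align}
R_1+R_2&\le\Sigma_2+p+\beta(p),\label{eq:A}\\
R_1&\le\Cf(a_{12}^2P_1)+p.\label{eq:B}
\end{align}

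If $p\ge p'$, then (\ref{eq:A}) follows from (\ref{eq:od}) by monotonicity. If $p<p'$, the maximality of $p$ forces $p=\bar p$. As $p'\le\min\{M_1,B\}$, this means that $p=R_1$ or $p=M-r_2$. In the first case, (\ref{eq:A}) follows from $R_2\le C_2+\beta(p)$ and $C_2\le\Sigma_2$. In the second, $p+\beta(p)\ge M$, and (\ref{eq:A}) follows from (\ref{eq:od}).

If $p=\bar p$, then $r_1\le p$, which gives (\ref{eq:B}). If $p<\bar p$, then $r_2>0$ and, by continuity, $\beta(p)=r_2$. So $R_2=C_2+\beta(p)$, and (\ref{eq:A}) gives $R_1\le\Sigma_2-C_2+p\le\Cf(a_{12}^2P_1)+p$. $\Box$

\section*{E. Proof of Proposition 5}

Note that $\Cf(a_{12}^2P_1/(1+P_2))=K_2-C_2=G_1+K_2-K_1$.

(i) Here $K_2-C_2\le G_1$. Both destinations can thus decode a message of $S_1$ of rate $K_2-C_2$ from the IC, treating $X_2$ as noise. Then $D_2$ decodes its own message at rate $C_2$. Adding decode-and-forward on the OBRC achieves $K_2+\DF$, which meets (\ref{eq:sum}).

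(ii) Suppose that $\CS\le p^*+\beta(p_0)$. In Lemma 1 take $Q_1=0$, $Q_2=P_2$, $p=p_0$ and
\[
t_1=p^*-p_0,\qquad t_2=\CS-p^*,\qquad R_{1c}=G_1+t_1,\qquad R_{2c}=t_2 .
\]
This is admissible by (\ref{eq:facts}). The constraints at $D_1$ hold because $t_1+t_2\le B-p_0$. Those at $D_2$ hold because $t_1\le K_2-K_1$, so that $R_{1c}\le K_2-C_2$, and because $t_2\le\beta(p_0)$. The sum-rate is $G_1+C_2+\CS=K_1+\CS$, which meets (\ref{eq:sum}).

Conversely, suppose that a pair in the capacity region has $R_1+R_2=K_1+\CS$. By (\ref{eq:Gamma}) and (\ref{eq:s1}), $\delta_2\to0$. By Fano's inequality, (\ref{eq:cuts}) and Lemma 2,
\begin{align*}
nR_1-o(n)&\le I(W_1;V_1)+I(W_1,W_2;Y_1|V_1)-nF_2(a_{21}^2|W_1,V_1)\\
&\le n\big(p^*+\Sigma_1-\Cf(a_{21}^2P_2)+\kappa_2\delta_2\big).
\end{align*}
Hence $R_1\le G_1+p^*$, and so $R_2\ge C_2+\CS-p^*$. Now (\ref{eq:ob}) and (\ref{eq:od}) give, for some $p\in[0,p^*]$,
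\[
\CS\le p^*+\beta(p)\qquad\text{and}\qquad\CS\le K_2-K_1+p+\beta(p).
\]
If $p\ge p_0$, the first inequality implies $\CS\le p^*+\beta(p_0)$. If $p<p_0$, then $p_0=p^*-(K_2-K_1)$, and the second implies the same because $p+\beta(p)\le p_0+\beta(p_0)$. $\Box$

\section*{F. Proof of Proposition 6}

The lower bound in (\ref{eq:noisysum}) is achieved by separable coding. For the upper bound, give $D_i$ the sequence $V_1$ and the genie signal of \cite{AV},
\[
T_i=X_i+\nu_i\tilde Z_i,\qquad\nu_i=(1+a_{ji}^2P_j)/\rho_i .
\]
Here $(\tilde Z_i,Z_i)$ is a sequence of i.i.d. pairs of standard Gaussians with correlation $\rho_i$, independent of all other noises and of the messages.

Let a superscript $g$ refer to a single channel use with independent Gaussian inputs of full power. The choice of $\nu_i$ makes $T_i^g-Y_i^g$ independent of $(X_i^g,Y_i^g)$, and so
\begin{equation}\label{eq:smart}
G_i=I(X_i^g;T_i^g)+h(Y_i^g|T_i^g)-h(Y_i^g|T_i^g,X_i^g).
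\end{equation}
Put $e_i=d_i(\nu_i^{-2}|V_1)$ and $\tau_j=a_{ji}^2/(1-\rho_i^2)$. For the actual code,
\begin{align*}
I(W_i;T_i|V_1)&=n\big[I(X_i^g;T_i^g)-e_i\big],\\
h(Y_i|T_i,V_1)&\le n\,h(Y_i^g|T_i^g),\\
h(Y_i|T_i,W_i,V_1)&=n\big[h(Y_i^g|T_i^g,X_i^g)-d_j(\tau_j|W_i,V_1)\big].
\end{align*}
The first line is the definition of $e_i$. For the second, bound the left side by $h(Y_i-\alpha T_i)$, where $\alpha$ is the regression coefficient of $Y_i^g$ on $T_i^g$, and use the independence of the inputs and the maximum entropy theorem. For the third, removing $X_i$ and $\rho_i\tilde Z_i$ from $Y_i$ leaves $a_{ji}X_j$ plus independent noise of variance $1-\rho_i^2$. With (\ref{eq:smart}) and Fano's inequality we get
\begin{equation}\label{eq:Ri}
R_i\le\tfrac1nI(W_i;V_1)+G_i-e_i+d_j(\tau_j|W_i,V_1)+o(1).
\end{equation}

Let $J=\frac1nI(W_1;W_2|V_1)$, which measures the dependence created by the relay. The inequality $\lambda_j\le1$ is equivalent to $\tau_j\le\nu_j^{-2}$. Lemma 2 therefore applies with $s=\tau_j$ and $s'=\nu_j^{-2}$, and its coefficient is $\lambda_j$. Thus
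\[
d_j(\tau_j|W_i,V_1)\le\lambda_jd_j(\nu_j^{-2}|W_i,V_1)=\lambda_j\big[e_j+\tfrac1nI(W_i;T_j|V_1)\big]\le\lambda_j(e_j+J).
\]
This dependence is paid for on the OBRC. Indeed, the messages are independent, so
\[
I(W_1;V_1)+I(W_2;V_1)=I(W_1,W_2;V_1)-nJ\le n(\CS-J).
\]
Adding (\ref{eq:Ri}) for $i=1,2$ gives
\[
R_1+R_2\le G_1+G_2+\CS-(1-\lambda_1)e_1-(1-\lambda_2)e_2-(1-\lambda_1-\lambda_2)J+o(1).
\]
By (\ref{eq:noisy}), this proves (\ref{eq:noisysum}).

With $V_1$ deleted, the same argument shows that the IC alone has sum-capacity $G_1+G_2$. So separable coding achieves at most $G_1+G_2+\DF$. Suppose that $\EX>0$ and $a_{21}>0$. Choose $Q_2<P_2$ so close to $P_2$ that
\[
\omega=G_2-\Cf\big(Q_2/(1+a_{12}^2P_1)\big)\le\EX .
\]
In Lemma 1 take $Q_1=P_1$, $p=p^*$, $t_1=R_{1c}=0$, $t_2=\CS-p^*$ and $R_{2c}=\omega+\DF-p^*$. The constraints at $D_2$ hold with equality by (\ref{eq:facts}), and those at $D_1$ hold because $R_{2c}\le t_2\le B-p^*$. We obtain $R_2=G_2+\DF-p^*$ and $R_1=p^*+\Cf(P_1/(1+a_{21}^2Q_2))>p^*+G_1$. The sum exceeds every separable sum-rate. $\Box$

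\begin{thebibliography}{99}
\bibitem{SSE10} O. Sahin, O. Simeone, and E. Erkip, ``Interference channel with a half-duplex out-of-band relay,'' arXiv:1005.2251, 2010.
\bibitem{MDG} I. Mari\'c, R. Dabora, and A. J. Goldsmith, ``Relaying in the presence of interference: Achievable rates, interference forwarding, and outer bounds,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.
\bibitem{SSE11} O. Sahin, O. Simeone, and E. Erkip, ``Interference channel with an out-of-band relay,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:1007.0267.
\bibitem{TY} Y. Tian and A. Yener, ``Symmetric capacity of the Gaussian interference channel with an out-of-band relay to within 1.15 bits,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012; arXiv:1010.6290.
\bibitem{HK} T. S. Han and K. Kobayashi, ``A new achievable rate region for the interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
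\bibitem{Sato} H. Sato, ``The capacity of the Gaussian interference channel under strong interference,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, 1981.
\bibitem{MK} A. S. Motahari and A. K. Khandani, ``Capacity bounds for the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{SKC} X. Shang, G. Kramer, and B. Chen, ``A new outer bound and the noisy-interference sum-rate capacity for Gaussian interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009; arXiv:0712.1987.
\bibitem{AV} V. S. Annapureddy and V. V. Veeravalli, ``Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016; arXiv:1504.04419.
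\bibitem{Tuncel} E. Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, 2006.
\bibitem{Bergmans} P. P. Bergmans, ``A simple converse for broadcast channels with additive white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol. 20, 1974.
\bibitem{Costa} M. H. M. Costa, ``On the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, 1985.
\bibitem{BPS} R. Bustin, H. V. Poor, and S. Shamai, ``The effect of maximal rate codes on the interfering message rate,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{Tal} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\end{thebibliography}

\end{document}
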